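# Ghosts and the critical learning rate: A short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Dinc *et al.* reduced the dynamics near a ghost point to the scalar equation $\dot\kappa=r+\kappa^2$. They found that training this equation to produce a delay $T$ has the critical learning rate $\alpha^*=3\pi^4/(32T^5)$. We give a short, self-contained proof of both steps. The reduction follows from a cone that confines the velocity, with no center manifold or quasi-steady approximation. The critical rate follows from the range of one increasing function, which also shows that it is the exact threshold at which the no-learning zone becomes reachable. Two assertions of the original work are false if read literally: that the remainder in the reduction is $O(\kappa^3)$, and that every run with $\alpha\ge\alpha^*$ is trapped. We give counterexamples and prove corrected statements.

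## I. Introduction

Recurrent neural networks often learn abruptly, with a long plateau in the loss ending in a sudden drop. Such events have been linked to bifurcations in the network dynamics [2, 3], and trained networks are known to compute with local minima of their speed [4]. Dinc *et al.* [1] joined these observations in a solvable model, the *ghost mechanism*. Their main analytical result has two parts: a one-dimensional reduction near a speed minimum, and an exact loss function and critical learning rate for the reduced model.

The dynamical background is classical. Passage through a saddle-node bottleneck takes a time of order $r^{-1/2}$ [5]. In higher dimensions, Kuehn [6] justifies this law by a center manifold reduction followed by the Malgrange preparation theorem. More recent work studies scaling laws for memory mechanisms [7], ghosts with several slow directions [8], and center manifold reductions of learning [9]. For the critical rate itself, the shortest derivation we know is that of Ref. [1]. It assumes that the transverse variables have relaxed, integrates the loss in three regimes, and examines one update at the optimum.

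In this work, we simplify the reduction by following the *velocity* of a trajectory instead of its position. The velocity obeys a homogeneous linear equation, so it stays in a cone. Once this is known, the transverse variables are eliminated by inverting a matrix. For learning, we read the loss as the length of an interval and the critical rate from the endpoint of a range.

The tools are standard. Projection with left and right null vectors comes from bifurcation theory [10], and invariant cones from hyperbolic dynamics [11]. Applying a cone to the velocity is a familiar device for monotone systems [12]. The model, the loss formula, and the value of $\alpha^*$ are due to Ref. [1].

Section II contains the whole proof. Section III, which the proof does not use, explains the two corrections. Section IV compares the arguments.

## II. The ghost mechanism in two steps

**A note on notation:** Vectors and matrices are bold, and $\|\cdot\|$ is the Euclidean norm. We write $a=O(b)$ for $\|a\|\le Cb$, with the dependence of $C$ specified below.

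### A. Slow points and ghosts

Consider $\dot{\boldsymbol x}=\boldsymbol f(\boldsymbol x)$ in $\mathbb R^N$, with $\boldsymbol f$ of class $C^3$, and let $s=\frac12\|\boldsymbol f\|^2$.

**Definition (Slow point).** A point is *slow* if $s\ne0$, $\nabla s=\boldsymbol 0$, and $\nabla^2s\succ0$ there.

Place such a point at the origin and set
$$
\gamma=\|\boldsymbol f(\boldsymbol 0)\|,\qquad \boldsymbol v=\boldsymbol f(\boldsymbol 0)/\gamma,\qquad \boldsymbol J=D\boldsymbol f(\boldsymbol 0),\qquad \boldsymbol h=D^2\boldsymbol f(\boldsymbol 0).
$$
The condition $\nabla s=\boldsymbol 0$ says that $\boldsymbol v^T\boldsymbol J=\boldsymbol 0^T$, so $\boldsymbol J$ maps $\mathbb R^N$ into $\boldsymbol v^\perp$.

**Definition (Ghost).** A slow point is a *ghost* if every eigenvalue of $\boldsymbol J|_{\boldsymbol v^\perp}$ has negative real part.

Ref. [1] words this condition in terms of left eigenvectors lying in $\boldsymbol v^\perp$, of which there may be none. The form above is the one its derivation uses.

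At a ghost, $\boldsymbol J$ is invertible on $\boldsymbol v^\perp$. Hence there is a unique $\boldsymbol w$ with $\boldsymbol J\boldsymbol w=\boldsymbol 0$ and $\boldsymbol v^T\boldsymbol w=1$. Define
$$
\beta=\tfrac12\boldsymbol v^T\boldsymbol h[\boldsymbol w,\boldsymbol w],\qquad r=\gamma\beta,\qquad \xi=\boldsymbol v^T\boldsymbol x,\qquad \kappa=\beta\xi .
$$
Both $\beta$ and $r$ are positive, since $0<\boldsymbol w^T(\nabla^2s)\boldsymbol w=\|\boldsymbol J\boldsymbol w\|^2+2\gamma\beta=2r$.

### B. Reduction through the velocity

**Theorem, part 1 (Canonical form).** *There is $\delta>0$ such that the trajectory starting at a ghost satisfies*
$$
\dot\kappa=(r+\kappa^2)\bigl(1+O(\kappa)\bigr) \tag{1}
$$
*until it leaves the ball $\|\boldsymbol x\|\le\delta$. The radius and the implied constant depend only on $\boldsymbol J$, $\boldsymbol v$, $\beta$, and bounds on the second and third derivatives of $\boldsymbol f$ in the unit ball. They do not depend on $\gamma$.*

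*Proof.* On $\boldsymbol v^\perp$, use the Lyapunov norm $|\boldsymbol q|^2=c\int_0^\infty\|e^{t\boldsymbol J}\boldsymbol q\|^2dt$, with $c>0$ chosen so that $|\boldsymbol v-\boldsymbol w|<1$. Its inner product satisfies $\langle\boldsymbol q,\boldsymbol J\boldsymbol q\rangle=-\frac c2\|\boldsymbol q\|^2\le-\lambda|\boldsymbol q|^2$ for some $\lambda>0$.

Write $\dot{\boldsymbol x}=\dot\xi\,\boldsymbol w+\boldsymbol q$, with $\boldsymbol q\in\boldsymbol v^\perp$. Inside the ball, the equation $\ddot{\boldsymbol x}=D\boldsymbol f(\boldsymbol x)\dot{\boldsymbol x}$ gives
$$
\ddot\xi=O(\delta\|\dot{\boldsymbol x}\|),\qquad \dot{\boldsymbol q}=\boldsymbol J\boldsymbol q+O(\delta\|\dot{\boldsymbol x}\|).
$$
Initially $\dot{\boldsymbol x}=\gamma\boldsymbol v$, so $|\boldsymbol q|<\dot\xi$. Suppose there were a first time of equality. Both sides would then be positive, because a nonconstant trajectory never has zero velocity. We would also have $\|\dot{\boldsymbol x}\|=O(|\boldsymbol q|)$, and so, for small $\delta$,
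$$
\frac{d}{dt}\bigl(|\boldsymbol q|-\dot\xi\bigr)\le\bigl(-\lambda+O(\delta)\bigr)|\boldsymbol q|<0 .
$$
This is impossible for a function reaching zero from below. Thus $|\boldsymbol q|<\dot\xi$ throughout. It follows that $\dot{\boldsymbol x}=O(\dot\xi)$ and, by integration, $\boldsymbol x=O(\xi)$.

Now write $\boldsymbol x=\xi\boldsymbol w+\boldsymbol y$, so that $\boldsymbol y\in\boldsymbol v^\perp$ and $\boldsymbol y=O(\xi)$. Taylor's formula reads
$$
\dot{\boldsymbol x}=\gamma\boldsymbol v+\boldsymbol J\boldsymbol y+\tfrac12\boldsymbol h[\boldsymbol x,\boldsymbol x]+O(\xi^3).
$$
Inverting $\boldsymbol J$ on $\boldsymbol v^\perp$ gives $\boldsymbol y=O(\dot\xi+\gamma+\xi^2)$. Multiplying the same formula by $\boldsymbol v^T$ then gives
$$
\dot\xi-\gamma-\beta\xi^2=O(\xi\|\boldsymbol y\|+\xi^3)=O\bigl(\xi(\dot\xi+\gamma+\xi^2)\bigr).
$$
Since $0\le\xi\le\delta$, for small $\delta$ we can move the term $O(\xi\dot\xi)$ to the left and divide. This yields $\dot\xi=(\gamma+\beta\xi^2)(1+O(\xi))$, and multiplication by $\beta$ gives Eq. (1). ∎

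### C. The delayed-activation task

Dropping the relative error in Eq. (1) gives the canonical model of Ref. [1]:
$$
\dot\kappa=r+\kappa^2,\qquad \kappa(0)=0,
$$
where $r\in\mathbb R$ is now trainable. For $r>0$, the state escapes to infinity at time
$$
t^*=\int_0^\infty\frac{d\kappa}{r+\kappa^2}=\frac{\pi}{2\sqrt r}.
$$
For $r\le0$ it stays in $[-\sqrt{-r},0]$, and we set $t^*=\infty$.

In the analytical limit of Ref. [1], the output is $\hat o(t)=\mathbf 1_{t>t^*}$. The target is $o(t)=\mathbf 1_{t>T}$, and the loss is $\mathcal L(r)=\int_0^{2T}(\hat o-o)^2dt$. Training iterates $r\mapsto r-\alpha\mathcal L'(r)$ with $\alpha>0$, making no update where the derivative does not exist. Set
$$
r^*=\frac{\pi^2}{4T^2},\qquad \alpha^*=\frac{3\pi^4}{32\,T^5}.
$$
The *no-learning zone* is the set $r\le r^*/4$, and a run that enters it is *trapped*.

### D. The loss and the critical rate

**Theorem, part 2 (Critical learning rate).** *The loss and its gradient are*
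$$
\mathcal L(r)=\bigl|\min(t^*,2T)-T\bigr|,\qquad
\mathcal L'(r)=\begin{cases}0,&r<r^*/4,\\[2pt] \operatorname{sgn}(r-r^*)\,\dfrac{\pi}{4r^{3/2}},&r>r^*/4,\ r\ne r^*.\end{cases} \tag{2}
$$
*No run leaves the no-learning zone. If $\alpha\le\alpha^*$, no run enters it from outside. If $\alpha>\alpha^*$, a single update traps every $r$ in some interval $(r^*,r^*+\varepsilon]$.*

*Proof.* The output and target disagree exactly between the times $T$ and $\min(t^*,2T)$. This gives the loss, and differentiation gives the gradient. In particular, the update vanishes in the zone.

In the variable $\rho=r/r^*$, the update outside the zone is
$$
\rho\mapsto\rho-a\operatorname{sgn}(\rho-1)\,\rho^{-3/2},\qquad a=\frac{\pi\alpha}{4(r^*)^{5/2}}=\frac34\,\frac{\alpha}{\alpha^*}. \tag{3}
$$
Only points with $\rho>1$ move down. On these points the map is increasing, with range $(1-a,\infty)$. This range meets the zone $\rho\le\frac14$ exactly when $a>\frac34$, and the points sent there then form an interval $(1,\rho_a]$. ∎

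### E. Consequences for abrupt learning

The other features of the model can be read from Eqs. (2) and (3).

1. **Plateau.** The loss vanishes only at $r^*$ and tends to $T$ as $r\to\infty$. Its one-sided slopes at $r^*$ are $\pm2T^3/\pi^2$.
2. **Oscillation.** A run that is never trapped and never lands exactly on $r^*$ crosses $r^*$ infinitely often. Otherwise it would eventually be monotone and bounded, with step lengths bounded away from zero.
3. **Point of no return.** At $\alpha=\alpha^*$, the image of $r$ tends to $r^*/4$ as $r\downarrow r^*$. This is the property that defines $\alpha^*$ in Ref. [1].
4. **Scaling.** For the mean-squared loss $\mathcal L/T$, the critical rate is $T\alpha^*=\frac{3\pi^4}{32}T^{-4}$.

## III. Why the two corrections are needed

### A. The remainder is not always cubic

The remainder in Eq. (1) is $O(\kappa^3+r\kappa)$, whereas Ref. [1] writes $O(\kappa^3)$. The two bounds agree for $\kappa\ge\sqrt r$. For smaller $\kappa$, ours is $O(r^{3/2})$, which is the order that Ref. [1] neglects in the bottleneck.

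The term $r\kappa$ cannot simply be deleted. For $0<\gamma<2$, consider
$$
\dot x_1=\gamma+x_1x_2,\qquad \dot x_2=x_1-x_2 .
$$
At the origin, $\nabla s=\boldsymbol 0$, the eigenvalues of $\nabla^2s$ are $\gamma$ and $2-\gamma$, and the transverse eigenvalue is $-1$. The origin is therefore a ghost, with $\boldsymbol w=(1,1)^T$, $\beta=1$, $r=\gamma$, and $\kappa=x_1$.

As $t\downarrow0$, we have $x_1\sim\gamma t$ and $x_2\sim\gamma t^2/2$, so $\dot\kappa-r=o(\kappa^2)$. Hence $\dot\kappa-r-\kappa^2\sim-\kappa^2$, which is not $O(\kappa^3)$. No constant rescaling of $\kappa$ restores the missing quadratic term.

### B. A supercritical rate need not trap every run

Ref. [1] asserts that training is eventually trapped whenever $\alpha\ge\alpha^*$. At equality, the theorem shows that no run starting outside the zone is trapped. Above it, a run can avoid $(1,\rho_a]$ forever.

To see this, take $a=0.76$, that is, $\alpha=\frac{76}{75}\alpha^*$. The map (3) is monotone on each interval below, so evaluating the appropriate branch at the endpoints gives:

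| Interval | Its image lies in |
|---|---|
| $[0.99,\ 1)$ | $[1.7600,\ 1.7616]$ |
| $[1.760,\ 1.762]$ | $[1.4344,\ 1.4371]$ |
| $[1.434,\ 1.438]$ | $[0.9914,\ 0.9973]$ |

The three intervals map cyclically into one another, so no run starting in them is trapped. The same holds for their successive preimages under the branch $\rho>1$, which tend to infinity.

The assertion does hold almost everywhere at somewhat larger rates. We prove the following in the Appendix.

**Proposition (Eventual trapping).** *If $\alpha>\frac{16}{9}\alpha^*$, then Lebesgue-almost every initial value of $r$ leads to a trapped run.*

## IV. Discussion

### A. Where does the simplification come from?

The transverse *position* obeys a forced equation. To eliminate it, one must estimate its lag behind a moving equilibrium, construct an invariant manifold as in the approach of Ref. [6], or neglect the lag as in Ref. [1]. The *velocity* equation has no forcing term, and $\gamma$ cancels from the cone condition on its initial value. One inequality on the boundary of the cone therefore suffices, however slow the ghost is.

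The rest of the reduction is a single Taylor formula used twice. It gives a factored equation of the kind that Ref. [6] obtains from the preparation theorem. The separate hypothesis $\beta\ne0$ of Ref. [1] is also unnecessary.

The learning calculation in Ref. [1] was already elementary, and the saving there is smaller. One interval length replaces three integrations, and the range of one branch proves both sides of the threshold at once.

### B. Outlook

Like the original formula, the exact value of $\alpha^*$ concerns the canonical model with binary output. The experiments on trained networks in Ref. [1] are empirical and are not addressed here. Within the model, we have not determined which rates between $\alpha^*$ and $\frac{16}{9}\alpha^*$ trap almost every run.

## Appendix: Trapping at large learning rates

We use the standard bounded-distortion argument for expanding interval maps [13]. Here $|\cdot|$ applied to a set denotes Lebesgue measure.

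The hypothesis is $a>4/3$. Fix any $M\ge1+8a$. Upward steps start below $1$ and have length less than $8a$. Hence a run from $(\frac14,M]$ that is never trapped stays in
$$
A=[\tfrac14,1]\cup[\rho_a,M].
$$
Define $G(\rho)=\rho+a\rho^{-3/2}$ near the first interval and $G(\rho)=\rho-a\rho^{-3/2}$ near the second. On the first interval $G'\le1-\frac32a<-1$, and on the second $G'>1$. Choose $0<\eta<\frac14$ so that their closed $\eta$-neighborhoods are disjoint and $|G'|\ge\mu>1$ on both.

Let $K$ be the compact set of points whose $G$-orbits stay in $A$. An untrapped run from $(\frac14,M]$ either starts in $K$ or lands exactly on $1$. Only countably many initial values do the latter, so it suffices to show that $|K|=0$.

The set $K$ contains no interval, since the images of such an interval would stay in $A$ while their lengths grew geometrically. By continuity and compactness, there is $b>0$ such that
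$$
\bigl|(\rho-\eta,\rho+\eta)\setminus K\bigr|\ge b\qquad\text{for all }\rho\in K.
$$

Fix $\rho\in K$ and $n\ge1$, and let $I_n$ be the interval of radius $\eta$ about $G^n(\rho)$. By expansion, it pulls back along the orbit to intervals $I_k\ni G^k(\rho)$, for $0\le k<n$. Each $I_k$ lies within $\eta\mu^{k-n}$ of $G^k(\rho)$ and is mapped bijectively onto $I_{k+1}$.

The function $\log|G'|$ is Lipschitz on both neighborhoods, and $\sum_k|I_k|$ is bounded independently of $n$. Hence $|(G^n)'|$ varies on $I_0$ by at most a factor $D$ independent of $n$. Since $G(K)\subseteq K$,
$$
\frac{|I_0\setminus K|}{|I_0|}\ge\frac1D\,\frac{|I_n\setminus K|}{|I_n|}\ge\frac{b}{2\eta D}.
$$
As $n\to\infty$, the interval $I_0$ shrinks to $\rho$. Thus no point of $K$ is a density point, and the Lebesgue density theorem gives $|K|=0$. Letting $M\to\infty$ through the integers completes the proof. ∎

## References

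[1] F. Dinc, E. Cirakman, B. Kurtkaya, M. Yuksekgonul, Y. Jiang, M. Schnitzer, and H. Tanaka, *Ghost mechanism: An analytical model of abrupt learning in recurrent networks*, arXiv:2501.02378.

[2] K. Doya, *Bifurcations in the learning of recurrent neural networks*, Proc. IEEE International Symposium on Circuits and Systems (1992).

[3] L. Eisenmann, Z. Monfared, N. Göring, and D. Durstewitz, *Bifurcations and loss jumps in RNN training*, NeurIPS (2023).

[4] D. Sussillo and O. Barak, *Opening the black box: Low-dimensional dynamics in high-dimensional recurrent neural networks*, Neural Computation **25**, 626 (2013).

[5] S. H. Strogatz, *Nonlinear Dynamics and Chaos*, 2nd ed. (CRC Press, 2018).

[6] C. Kuehn, *Scaling of saddle-node bifurcations: Degeneracies and rapid quantitative changes*, arXiv:0807.1546.

[7] B. Kurtkaya *et al.*, *Dynamical phases of short-term memory mechanisms in RNNs*, ICML (2025).

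[8] D. Koch and A. P. Nandan, *Generalized saddle-node ghosts and their composite structures in dynamical systems*, arXiv:2604.05194.

[9] J. Hazelden and E. Shea-Brown, *Center-manifold reduction of learning at bifurcations: Interference and rich learning in recurrent neural networks*, arXiv:2605.12763.

[10] Yu. A. Kuznetsov, *Elements of Applied Bifurcation Theory*, 2nd ed. (Springer, 1998).

[11] A. Katok and B. Hasselblatt, *Introduction to the Modern Theory of Dynamical Systems* (Cambridge University Press, 1995).

[12] H. L. Smith, *Monotone Dynamical Systems* (American Mathematical Society, 1995).

[13] W. de Melo and S. van Strien, *One-Dimensional Dynamics* (Springer, 1993).
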